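# The large-$p$ limit of a reaction-diffusion SIR model with Caputo time-derivative and $p$-Laplacian: a collapse selected by $p(1-\alpha)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Caputo order $\alpha$ and the diffusion exponent $p$ interact, for large $p$, in the SIR model of Zinihi, Sidi Ammi and Torres. We work on a bounded Lipschitz domain and a finite time interval, with bounded nonnegative data and $\alpha$ bounded away from zero. Each compartment first collapses to a profile of slope at most one and then obeys a sandpile law. We show that the collapse is selected by the single parameter $\theta=p(1-\alpha)$. It is the collapse of Evans, Feldman and Gariepy for $\theta=0$, the metric projection for $\theta=\infty$, and a new sweeping process in between. We prove an $L^2$ error estimate that is uniform in the order and in the vaccination control. At positive times it is $O(\sqrt{\log p/p})$ for Lipschitz or cellwise constant data. Finally, an explicit example on a square shows that distinct values of $\theta$ give distinct limits. In this example, stronger memory carries the infection farther.

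## 1. Introduction

Fractional time-derivatives describe systems that remember their past, while the $p$-Laplacian describes motion that is fast along steep gradients and slow along gentle ones. Zinihi, Sidi Ammi and Torres [20] combined the two in an SIR model with vaccination and asked how $p$ and the order $\alpha$ are related. They explored this numerically, with $p\in\{5,10,15\}$, $\alpha\in\{0.9,0.95,1\}$ and a discontinuous initial outbreak. Thus $p$ is large, $\alpha$ is close to one, and the data are steep. These three features together lead to a singular limit.

Without memory, the limit $p\to\infty$ is classical. For data of slope at most one, it gives the sandpile model of Prigozhin [19] and of Aronsson, Evans and Wu [4]. Evans, Feldman and Gariepy [14] proved that steeper data collapse instantaneously, and they identified the collapse by stretching time. Their argument was extended to homogeneous semigroups in [6]. Perturbed semigroups were considered in [7], nonlocal and discrete models in [3, 17], and approximation by successive projections in [12]. Rates as $p\to\infty$ are known for stationary problems [9, 11], but we know of none for the collapse, even when $\alpha=1$.

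With memory, convex gradient flows are well posed [1, 2, 16]. For the time-fractional porous medium equation, the scaling argument of Bénilan and Crandall [5] was used in [8], and the classical and mesa limits of self-similar solutions were studied in [15]. To our knowledge, the following questions have not been considered.

- (i) What are all the possible limits of the model when $p\to\infty$ and $\alpha$ varies with $p$?
- (ii) Can a memory that vanishes in the limit still change the epidemic?

We answer both for bounded nonnegative data, on a finite time interval, with $\alpha\ge\alpha_0>0$. Let $K$ be the set of functions of slope at most one and let $N$ be its normal cone. In logarithmic time, a compartment with initial density $a$ asymptotically follows
$$V'+\theta(V-a)+N(e^\sigma V)\ni0,\qquad V(-\infty)=a,\qquad \theta=p(1-\alpha),$$
and the epidemic then starts from $Q_\theta a=V(0)$. The Caputo memory thus becomes a linear force pulling back towards the initial state. Theorem 6.2 makes this quantitative, and Corollary 6.3 lists all the limits. Theorem 7.1 gives a datum for which $\theta\mapsto Q_\theta a$ is injective. For that datum, the order $\alpha=1-\theta/p$ has an effect that persists as $p\to\infty$.

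Section 2 collects the tools and Section 3 presents the model and its limit problems, which are solved in Section 4. The initial layer is analyzed in Section 5 and the full system in Section 6. Section 7 contains the example, and Section 8 concludes.

## 2. Notations and preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $T>0$, $\alpha\in(0,1]$ and $p\ge\max\{4,d+1\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $H=L^2(\Omega)$, and also of $H^3$.

Put $\Phi_p(w)=\frac1p\int_\Omega|\nabla w|^p$ on $W^{1,p}(\Omega)$ and $\Phi_p=+\infty$ elsewhere. Then $A_p=\partial\Phi_p$ is $-\Delta_p$ with no-flux boundary conditions:
$$(A_pw,v)=\int_\Omega|\nabla w|^{p-2}\nabla w\cdot\nabla v,\qquad v\in W^{1,p}(\Omega).$$
Let $K=\{w\in W^{1,\infty}(\Omega):|\nabla w|\le1\}$. The subdifferential of its indicator function is the normal cone
$$N(w)=\{\chi\in H:(\chi,v-w)\le0\ \text{ for all }v\in K\},\qquad w\in K.$$
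The projection of $H$ onto $K$ is denoted by $P$, so that $b-Pb\in N(Pb)$.

For $t>0$ let $g_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$ and $g_0(t)=0$. The fractional integral is $J^\alpha h=g_\alpha*h$.

**Definition 2.1.** We write $\mathcal D^\alpha(w-a)=h$ if $h\in L^2(0,T;H)$ and $w=a+J^\alpha h$. This is the Caputo derivative with datum $a$. For $\alpha<1$, it means that $g_{1-\alpha}*(w-a)$ lies in $H^1(0,T;H)$, vanishes at $0$, and has derivative $h$. A *strong solution* of
$$\mathcal D^\alpha(w-a)+\partial\varphi(w)\ni f\tag{2.1}$$
is such a function $w$ with $\zeta:=f-h\in\partial\varphi(w)$ a.e.

**Lemma 2.2** (See [1], [2, Proposition 4.2(ii)], and [10] for $\alpha=1$). *Let $\varphi:H\to[0,\infty]$ be convex and lower semicontinuous, with $\varphi(a)<\infty$.*

*(a) For $f\in L^2(0,T;H)$, problem (2.1) has a unique strong solution.*

*(b) If $\mathcal D^\alpha(w-a)=h$, $\zeta\in L^2(0,T;H)$ and $\zeta\in\partial\varphi(w)$ a.e., then $\varphi(w)\le\varphi(a)+J^\alpha(h,\zeta)$ a.e.*

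Applying (b) to the norm and to $\varphi$, we see that strong solutions satisfy
$$\|w-\tilde w\|\le\|a-\tilde a\|+J^\alpha\|f-\tilde f\|,\tag{2.2}$$
$$\varphi(w)+\tfrac12J^\alpha\|\zeta\|^2\le\varphi(a)+\tfrac12J^\alpha\|f\|^2.\tag{2.3}$$

All our sources lie in $L^\infty(0,T;H)$. The solutions in (a) are then continuous, with $w(0)=a$. Indeed, if $\zeta_0\in\partial\varphi(a)$, extend $w$ by $a$ and $f$ by $\zeta_0$ to $t<0$, and apply (2.2) to $w$ and its time translates. The general case follows by density. For $\varphi=\lambda\Phi_p$ and any $a\in H$, the *solution* of (2.1) is the uniform limit of the strong solutions with Lipschitz data $a_n\to a$. It still satisfies (2.2).

We use the elementary bounds
$$\begin{gathered}J^\alpha 1_{(0,\tau)}\le2\tau^\alpha,\qquad J^\alpha g_{1-\alpha}\le1,\qquad g_{1-\alpha}(t)\le2(1-\alpha)t^{-\alpha},\\ J^\alpha\big(t^{-\alpha}1_{t>\tau}\big)\le2+\log^+(T/\tau).\end{gathered}\tag{2.4}$$
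For the last one, split the integral at $t/2$ and use $(t-s)^{\alpha-1}\le s^{\alpha-1}$ for $s<t/2$. We also use Gronwall's inequality in the following form, obtained by iteration. If $y\ge0$ is bounded, $k\ge0$ and $y\le k+LJ^\alpha y$, then
$$y\le k+C\sup J^\alpha k,\qquad C=C(L,T,\alpha_0),\quad \alpha\in[\alpha_0,1].\tag{2.5}$$

The next lemma says that $A_p$ and $N$ are almost monotone with respect to each other.

**Lemma 2.3.** *Let $p\le r\le e^p$ and $\delta=(\log r)/p$. Suppose that $w\in D(A_p)$, $\int_\Omega|\nabla w|^p\le C_0r^2$, $U\in K$ and $\chi\in N(U)$. Then, with $C=C(\Omega,C_0)$,*
$$(A_pw,U-w)\le C\delta\,(A_pw,w)+Cr^{-6},\qquad(\chi,w-U)\le C\delta\,(\chi,U)+Cr^{-6}\|\chi\|.$$

*Proof.* Splitting $\Omega$ according to whether $|\nabla w|^{p-1}\ge r^{-6}$, we get
$$(A_pw,U)\le\int_\Omega|\nabla w|^{p-1}\le r^{6/(p-1)}(A_pw,w)+|\Omega|r^{-6}.$$
Since $r^{6/(p-1)}\le e^{8\delta}\le1+C\delta$, the first inequality follows.

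For the second, we average after an inward shift, as in [13]. Cover $\overline\Omega$ by an interior patch, for which $e_0=0$, and finitely many cylinders in which $\Omega$ lies above a Lipschitz graph in the direction $e_j$. Take a smooth subordinate partition of unity $(\phi_j)$ and put $\mathbf n=L\sum_j\phi_je_j$, with $L$ large. For some $\varepsilon_0>0$,
$$x+\varepsilon(\mathbf n(x)+y)\in\Omega\qquad\text{for }x\in\Omega,\ |y|\le1,\ 0\le\varepsilon\le\varepsilon_0.$$
This is seen by adding the increments $\varepsilon\phi_j(x)(Le_j+y)$ one at a time. We may also assume that $\mathrm{id}+\varepsilon\mathbf n$ is injective, with Jacobian at least $1/2$.

Take $\varepsilon=\varepsilon_0r^{-6}$, and let $w_\varepsilon(x)$ be the mean of $w$ on the ball of center $x+\varepsilon\mathbf n(x)$ and radius $\varepsilon$. Integration along segments and Hölder's inequality give
$$\|w-w_\varepsilon\|\le C\varepsilon\|\nabla w\|\le Cr^{-6},\qquad|\nabla w_\varepsilon|\le(1+C\varepsilon)(C\varepsilon^{-d}r^2)^{1/p}\le1+C\delta.$$
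Hence $w_\varepsilon/(1+C\delta)\in K$, so that $(\chi,w_\varepsilon)\le(1+C\delta)(\chi,U)$. This proves the second inequality. ∎

## 3. Mathematical model

Let $\nu=(S,I,R)$ denote the susceptible, infected and removed densities. The model of [20] is
$$\mathcal D^\alpha(\nu_i-\nu_i^0)+\lambda_iA_p\nu_i=\Psi_i(\nu),\qquad i=1,2,3,\tag{3.1}$$
where
$$\begin{aligned}\Psi_1&=\beta(S+I+R)-\mu SI-(\xi+u)S,\\ \Psi_2&=\mu SI-(\xi+\kappa)I,\\ \Psi_3&=\kappa I-\xi R+uS.\end{aligned}$$
Here $\lambda_i,\mu>0$ and $\beta,\xi,\kappa\ge0$. The vaccination rate $u$ belongs to the set $U_{ad}$ of measurable functions from $\Omega\times(0,T)$ to $[0,1]$. Its cost, with a weight $\eta>0$, is
$$\mathcal J(u)=\|I(T)\|^2+\int_0^T\big(\|I\|^2+\eta\|u\|^2\big)\,dt.$$

We assume $0\le\nu_i^0\le B$ and $\alpha\in[\alpha_0,1]$, where $\alpha_0>0$. Unless stated otherwise, constants depend only on $\Omega,T,\alpha_0,B$ and the coefficients. They never depend on $p$, $\alpha$ or $u$.

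Two limit problems will appear. The first is the *collapse problem* with parameter $\theta\in[0,\infty)$:
$$V'+\theta(V-a)+N(e^\sigma V)\ni0\ \text{ for a.e. }\sigma\in\mathbb R,\qquad V(-\infty)=a.\tag{3.2}$$
It is a perturbed sweeping process, in the sense of Moreau [18], for the shrinking sets $e^{-\sigma}K$. When $\theta=0$, the function $W(s)=sV(\log s)$ solves the equation $W/s-W_s\in N(W)$ of [14].

The second is the *sandpile problem*
$$\mathcal D^\alpha(U-b)+N(U)\ni f,\tag{3.3}$$
where $b\in H$ need not belong to $K$. Replacing the datum $b$ by $Pb$ produces the additional source $g_{1-\alpha}(t)(b-Pb)$. This source may fail to be square integrable, so we cut it off.

**Definition 3.1.** The solution of (3.3) is the uniform limit, as $\tau\downarrow0$, of the strong solutions $U^\tau$ of
$$\mathcal D^\alpha(U^\tau-Pb)+N(U^\tau)\ni\big(f+g_{1-\alpha}(t)(b-Pb)\big)1_{t>\tau}.$$

The limit exists by Lemma 4.2. If $b\in K$ or $\alpha=1$, it is the strong solution with datum $Pb$ and source $f$. The *sandpile SIR system* is
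$$\mathcal D^\alpha(\bar\nu_i-b_i)+N(\bar\nu_i)\ni\Psi_i(\bar\nu),\qquad i=1,2,3.\tag{3.4}$$
A solution of (3.1) or (3.4) is an essentially bounded function in $C([0,T];H^3)$ whose components solve the scalar problems with the indicated sources. We denote the solution of (3.4) by $\bar\nu_\alpha[b]$.

Errors are measured by
$$\omega_p(a)=\inf_{r\ge p}\Big\{\sqrt{\tfrac{\log r}{p}}+\operatorname{dist}_H(a,rK)\Big\},\qquad\omega_p(\nu^0)=\sum_i\omega_p(\nu^0_i).$$
Taking $r=p$ shows that $\omega_p(a)\to0$ for every $a\in H$. If $\operatorname{dist}(a,rK)$ decays like a power of $r$, then $\omega_p(a)=O(\sqrt{\log p/p})$. This covers Lipschitz data and data that are constant on finitely many rectangular cells, as in [20].

## 4. Existence and uniqueness of solution

We begin with the collapse problem.

**Theorem 4.1.** *For $a\in H$ and $\theta\in[0,\infty)$, problem (3.2) has a unique locally Lipschitz solution $V_\theta$. Put $Q_\theta a=V_\theta(0)$ and $Q_\infty=P$.*

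*(a) The map $a\mapsto V_\theta(\sigma)$ is nonexpansive, $\|V_\theta\|\le\|a\|$ and $\|V_\theta'\|\le2\|a\|$. Moreover, $Q_\theta(sa)=sV_\theta(\log s)$ for $s>0$, and $Q_\theta a=a$ for $a\in K$.*

*(b) For $\theta,\tilde\theta\in(0,\infty)$,*
$$\|V_\theta-V_{\tilde\theta}\|\le2\|a\|\min\Big\{\Big|1-\frac{\tilde\theta}\theta\Big|,\Big|\frac1\theta-\frac1{\tilde\theta}\Big|\Big\},\qquad\|Q_\theta a-Pa\|\le\frac{2\|a\|}\theta.$$

*(c) The map $\theta\mapsto Q_\theta a$ is continuous on $[0,\infty]$. If $0\le a\le B$, then $0\le Q_\theta a\le B$.*

*Proof.* Suppose that $V$ solves (3.2) and that $\tilde V$ solves the same inclusion with right-hand side $k$. By monotonicity,
$$\|V-\tilde V\|'+\theta\|V-\tilde V\|\le\|k\|.\tag{4.1}$$
The choice $k=\theta(\tilde a-a)$ gives nonexpansiveness. It also gives $\|V\|\le\|a\|$, and uniqueness on every half-line $(-\infty,\sigma_1]$.

Let $a\in rK$ with $r\ge1$, and put $V=a$ for $\sigma\le-\log r$. Afterwards, $W=e^\sigma V$ must solve
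$$W'+(\theta-1)W+N(W)\ni\theta e^\sigma a,\qquad W(-\log r)=a/r\in K.$$
This Lipschitz perturbation of a maximal monotone equation has a locally Lipschitz solution [10, Chapter III]. The function $e^hV(\cdot+h)$ solves (3.2) with datum $e^ha$. This gives the scaling identity in (a), as well as
$$\|e^hV(\sigma+h)-V(\sigma)\|\le|e^h-1|\,\|a\|.$$
Hence $\|V'\|\le2\|a\|$. For general $a$, approximate by Lipschitz data. The solutions converge uniformly and their derivatives converge weakly in $L^2_{loc}$, which preserves the inclusion.

Since $N$ is a cone, $V_{\tilde\theta}$ solves the $\theta$-inclusion both with $k=(\theta-\tilde\theta)(V_{\tilde\theta}-a)$ and with $k=(1-\theta/\tilde\theta)V_{\tilde\theta}'$. Thus (4.1) gives the first estimate in (b). Next, $V_\theta(\sigma)$ is a.e. the projection of $a-V_\theta'/\theta$ onto $e^{-\sigma}K$. Therefore
$$\|V_\theta(\sigma)-e^{-\sigma}P(e^\sigma a)\|\le2\|a\|/\theta,$$
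and by continuity this holds at $\sigma=0$.

For $a\in rK$, (4.1) gives $\|Q_\theta a-Q_0a\|\le2\theta\|a\|\log r$. Continuity at $\theta=0$ follows by density, and elsewhere it follows from (b).

Finally, let $0\le a\le B$. Since $e^\sigma\min\{V,B\}\in K$, testing (3.2) with $(V-B)_+$ shows that $\|(V-B)_+\|$ is nonincreasing, hence zero. The lower bound is similar, and the case $\theta=\infty$ follows by continuity. ∎

**Lemma 4.2.** *For $b\in H$ and $f\in L^\infty(0,T;H)$, the limit in Definition 3.1 exists, $U(0)=Pb$, and*
$$\|U-U^\tau\|\le2\tau^\alpha\operatorname{ess\,sup}\|f\|,\qquad\|U-\tilde U\|\le2\|b-\tilde b\|+J^\alpha\|f-\tilde f\|.\tag{4.2}$$
*Moreover, $U\in C([0,T];H)$ depends continuously on $\alpha\in[\alpha_0,1]$, uniformly for $b$ and $f$ in bounded sets.*

*Proof.* We have $U^\tau=Pb$ on $[0,\tau]$ and $b-Pb\in N(Pb)$. So, for $\tau'<\tau$, the function $U^\tau$ also solves the problem with source $f1_{t>\tau}+g_{1-\alpha}(t)(b-Pb)1_{t>\tau'}$. By (2.2) and (2.4),
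$$\|U^\tau-U^{\tau'}\|\le2\tau^\alpha\operatorname{ess\,sup}\|f\|.$$
This gives the limit and the first estimate. The second follows from (2.2) and (2.4), since $P$ and $\mathrm{id}-P$ are nonexpansive.

Now fix $\tau\le1$ and two orders $\alpha_0\le\gamma\le\alpha$. Let $F_\gamma,F_\alpha$ be the cut-off sources, and let $\chi_\gamma\in N(U^\tau_\gamma)$ and $\chi_\alpha\in N(U_\alpha^\tau)$ be the terms in the two equations. We have $\|F_\alpha-F_\gamma\|\le C_\tau(\alpha-\gamma)$. By (2.3), $J^\gamma\|\chi_\gamma\|^2+J^\alpha\|\chi_\alpha\|^2\le C_\tau$. On $(0,T)$,
$$g_\alpha\le Cg_\gamma,\qquad|g_\alpha-g_\gamma|\le C(\alpha-\gamma)(1+|\log t|)g_\gamma.$$
Put $Z=Pb+J^\alpha(F_\gamma-\chi_\gamma)$. The Cauchy–Schwarz inequality gives $\|Z-U^\tau_\gamma\|\le C_\tau(\alpha-\gamma)$. By Lemma 2.2(b) and monotonicity,
$$\tfrac12\|U_\alpha^\tau-Z\|^2\le J^\alpha\big[(F_\alpha-F_\gamma,U^\tau_\alpha-Z)+(\chi_\gamma-\chi_\alpha,U^\tau_\gamma-Z)\big]\le C_\tau(\alpha-\gamma).$$
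Hence $\|U_\alpha-U_\gamma\|\le C\tau^{\alpha_0}+C_\tau\sqrt{\alpha-\gamma}$, and $\tau$ is arbitrary. ∎

For the SIR system we need a bound that does not depend on $p$. Let $\Psi^M$ be $\Psi$ evaluated after truncating each component to $[0,M]$. It is bounded and globally Lipschitz. By (2.2), (4.2) and Picard iteration, systems (3.1) and (3.4) with $\Psi^M$ in place of $\Psi$ are uniquely solvable in $C([0,T];H^3)$.

**Lemma 4.3.** *There is $M$, independent of $p$, $\alpha$ and $u$, such that the solution of the truncated system (3.1) takes values in $[0,M]^3$. It is therefore the unique solution of (3.1).*

*Proof.* By (2.2) and (2.5), we may assume that the data are Lipschitz, so that the solution is strong. The constants below do not depend on $M$.

Since $\Psi_i^M\ge0$ where $\nu_i\le0$, Lemma 2.2(b) with $\varphi(w)=\frac12\|w_-\|^2$ gives $\nu_i\ge0$. Next, $\sum_i\Psi_i^M\le\beta\sum_i\nu_i$. Integration over $\Omega$ and (2.5) then give $\|\nu\|_{L^1}\le C$.

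Let $D(t)=\max_i\|\nabla\nu_i(t)\|_{L^p}$. The embedding of $W^{1,d+1}(\Omega)$ in $L^\infty(\Omega)$ yields $\|\nu\|_{L^\infty}\le C(1+D)$. Consequently,
$$\|\Psi^M(\nu)\|_{L^\infty}+|(\Psi^M(\nu),\nu)|\le C(1+D^2).$$
Lemma 2.2(b) with $\varphi=\frac12\|\cdot\|^2$ gives $J^\alpha D^p\le C+CJ^\alpha D^2$ a.e. As $p\ge4$, Young's inequality implies $J^\alpha D^2\le C$. Hence
$$k(t):=B+J^\alpha\|\Psi^M(\nu)\|_{L^\infty}\le C.$$
Finally, Lemma 2.2(b), applied to $\nu_i-k$ with $\varphi(w)=\frac12\|w_+\|^2$, gives $\nu_i\le k$. We choose $M$ to be the last constant. Any two bounded solutions solve a common truncated system, so they coincide. ∎

## 5. The initial layer

In this section $\alpha\in(0,1]$ is arbitrary, and we put
$$m=\frac{p-2}\alpha,\qquad\theta=p(1-\alpha).$$
For $\alpha<1$, let
$$L_\alpha=\int_0^1\frac{(1-x)^{-\alpha}-1}x\,dx=\sum_{k\ge1}\frac{\alpha}{k(k-\alpha)}.$$
The terms with $k\ge2$ add up to at most $\alpha$, so
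$$\alpha\le(1-\alpha)L_\alpha\le1.\tag{5.1}$$

**Lemma 5.1.** *Let $\alpha<1$. Let $y\in C([0,T];H)$ be locally Lipschitz on $(0,T]$, with $y(0)=a$ and $\|ty'(t)\|\le k$. Then $g_{1-\alpha}*(y-a)$ is locally Lipschitz on $(0,T]$, with derivative*
$$g_{1-\alpha}(t)\Big[y(t)-a+\int_0^t\big((1-s/t)^{-\alpha}-1\big)y'(s)\,ds\Big].$$
*The integral has norm at most $kL_\alpha$.*

*Proof.* For Lipschitz $y$, this is a rearrangement of $g_{1-\alpha}*y'$. Apply it to $y(\max\{\cdot,\varepsilon\})$ and let $\varepsilon\to0$. Dominated convergence applies because $L_\alpha<\infty$. ∎

**Theorem 5.2.** *Let $a\in H$, $\lambda>0$, and let $z$ solve $\mathcal D^\alpha(z-a)+\lambda A_pz=0$. Then, for all $\alpha\in(0,1]$,*
$$\sup_{0<t\le1}\Big\|z(t)-V_\theta\Big(\frac{\log t}m\Big)\Big\|\le C\,\omega_p(a),$$
*where $C$ depends only on $\Omega$, $\lambda$ and a bound for $\|a\|$.*

*Proof.* Fix $r\ge p$ and put $\delta=(\log r)/p$. The left-hand side is at most $2\|a\|$, so we may assume $\delta\le1$. Both problems are nonexpansive in $a$, and projecting onto $rK$ does not increase $\|a\|$. It is thus enough to prove the bound $C\sqrt\delta$ for $a\in rK$.

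*Step 1: logarithmic time.* For $k>0$, the function $kz(k^mt)$ is the solution with datum $ka$. As in [5], comparing it with $z$ through (2.2) shows that $v(\sigma)=z(e^{m\sigma})$ is Lipschitz, with
$$\|v\|\le\|a\|,\qquad\|v'\|\le2\|a\|,\qquad\text{that is,}\quad\|tz'(t)\|\le2\|a\|/m.\tag{5.2}$$
For $\alpha<1$, define
$$\Theta=\frac m{L_\alpha},\qquad\rho(s)=\Theta\big((1-e^{-ms})^{-\alpha}-1\big),\qquad\bar v(\sigma)=\int_0^\infty\rho(s)v(\sigma-s)\,ds.$$
The function $\rho$ is a probability density on $(0,\infty)$. By the binomial series, it is a mixture of exponential densities with rates $m,2m,\dots$, so its mean is at most $1/m$. Hence
$$\|\bar v\|\le\|a\|,\qquad\|\bar v'\|\le2\|a\|,\qquad\|\bar v-v\|\le C/p.\tag{5.3}$$
By Lemma 5.1, the equation for $z$ is exactly
$$\bar v'+\Theta(v-a)+\zeta=0,\qquad\zeta=\Lambda e^{-\sigma}A_p(e^\sigma v),\tag{5.4}$$
with $\Lambda=\lambda\Theta\Gamma(1-\alpha)$. For $\alpha=1$, (5.3) and (5.4) hold with $\bar v=v$, $\Theta=0$ and $\Lambda=\lambda(p-2)$.

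For $\alpha<1$, (5.1) gives
$$\frac{\alpha^2}{p-2}\le\frac{1-\alpha}\Theta\le\frac1{p-2}.\tag{5.5}$$
Since $\frac12\le\Gamma(2-\alpha)\le1$ and $1-\alpha+\alpha^2\ge\frac34$, we obtain, for every $\alpha$,
$$\lambda/4\le\Lambda/(1+\Theta)\le2\lambda p.\tag{5.6}$$

*Step 2: comparison with $V=V_\Theta$.* Write $V'+\Theta(V-a)+\chi=0$, with $\chi\in N(e^\sigma V)$. The two equations give $\|\zeta\|,\|\chi\|\le2(1+\Theta)\|a\|$. We work on $[\sigma_0,0]$, where $\sigma_0=-2\log r$. By (5.6),
$$\int_\Omega|\nabla(e^\sigma v)|^p=\frac{e^{2\sigma}}\Lambda(\zeta,v)\le C.$$
Apply Lemma 2.3 to $e^\sigma v$ and $e^\sigma V$. Since $\Lambda e^{-2\sigma}r^{-6}\le2\lambda(1+\Theta)/p$, we obtain
$$(\zeta,V-v)+(\chi,v-V)\le C_1\delta\big[(\zeta,v)+(\chi,V)\big]+C(1+\Theta)/p.$$
Let $Z=\frac12(\|\bar v\|^2+\|V\|^2)$. Testing the equations and using (5.3), we find
$$(\zeta,v)+(\chi,V)\le-Z'+C(\Theta+1/p),$$
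$$\tfrac12\big(\|\bar v-V\|^2\big)'+\Theta\|\bar v-V\|^2\le(\zeta,V-v)+(\chi,v-V)+C(1+\Theta)/p.$$
As $1/p\le\delta\le1$ and $Z\le\|a\|^2$, the function $E=\frac12\|\bar v-V\|^2+C_1\delta Z$ satisfies
$$E'+2\Theta E\le C\delta\Theta+C/p.\tag{5.7}$$

To bound $E(\sigma_0)$, we use Lemma 2.2(b) and convexity:
$$\tfrac12\|z(t)-a\|^2\le\lambda J^\alpha(A_pz,a-z)\le2\lambda t^\alpha\Phi_p(a)\le Ct^\alpha r^p/p.$$
At $t=e^{m\sigma_0}$ we have $t^\alpha r^p=r^{4-p}\le1$. Also $V(\sigma_0)=a$, so $E(\sigma_0)\le C\delta$. Integrating (5.7) gives
$$E\le C\delta+C|\sigma_0|/p\le C\delta\quad\text{on }[\sigma_0,0].$$
Thus $\|v-V_\Theta\|\le C\sqrt\delta$ on this interval. For $\sigma<\sigma_0$, the same follows from the bound on $\|z(t)-a\|$.

*Step 3: replacing $\Theta$ by $\theta$.* If $\alpha=1$, both vanish. Otherwise put $\theta_1=(p-2)(1-\alpha)$. By (5.5), $|1/\Theta-1/\theta_1|\le2/(p-2)$, while $1-\theta_1/\theta=2/p$. Theorem 4.1(b) gives $\|V_\Theta-V_\theta\|\le C/p$. ∎

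## 6. Convergence of the SIR model

A Caputo equation cannot simply be restarted after the layer, because it remembers the layer. The next lemma estimates what is remembered.

**Lemma 6.1.** *Let $a,b\in H$, $f\in L^\infty(0,T;H)$ and $\theta=p(1-\alpha)$. Let $w$ solve $\mathcal D^\alpha(w-a)+\lambda A_pw=f$, and let $U$ solve (3.3). Then, for $0<t\le T$,*
$$\|w(t)-U(t)\|\le C\Big(\omega_p(a)+\|Pb-Q_\theta a\|+\frac{\theta\log p}p\|a-b\|+\frac{\log^+(1/t)}p\Big),$$
*where $C$ depends only on $\Omega,\lambda,T,\alpha_0$ and bounds for $a$, $b$ and $f$.*

*Proof.* We may assume $T\ge1$ and, as before, restrict to $p\le r\le e^p$. Put $\delta=(\log r)/p$, $\tau=p^{-1/\alpha}$ and $q=Pb$. Let $a_r$ be the projection of $a$ onto $rK$, and set
$$\epsilon=\sqrt\delta+\|a-a_r\|+\|q-Q_\theta a\|+(1-\alpha)\|a-b\|\log p.$$
At a cost $C\epsilon$, we replace $U$ by $U^\tau$, and $w$ by the strong solution with datum $a_r$ and source $f1_{t>\tau}$.

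*Step 1: times $t\le\tau$.* Here $U=q$ and $w=z$, where $z$ is the unforced solution with datum $a_r$. Theorem 5.2 at time $1$, together with (5.2), gives
$$\|z(t)-q\|\le C\epsilon+C\log(1/t)/m.$$
This is the required bound. In particular, $\|z(\tau)-q\|\le C\epsilon$.

*Step 2: the memory of the layer.* Let $y=z(\min\{\cdot,\tau\})$. Since $z$ is a strong solution, Lemma 5.1 shows that $h=\mathcal D^\alpha(y-a_r)$ exists in $L^2(0,T;H)$. With (5.1) and (5.2), it also gives
$$\|h(t)-g_{1-\alpha}(t)(z(\tau)-a_r)\|\le Ct^{-\alpha}/p,\qquad t>\tau.$$
For $\alpha=1$ this is trivial, since $h=0$ after $\tau$.

The difference $w-y$ vanishes on $[0,\tau]$. Therefore $w(\tau+\cdot)$ is a strong solution with datum $z(\tau)$ and source $(f-h)(\tau+\cdot)$. Likewise, $U(\tau+\cdot)$ solves the sandpile problem with datum $q$ and source $F(\tau+\cdot)$, where $F=f+g_{1-\alpha}(t)(b-q)$. For $t>\tau$,
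$$\|f-h-F\|\le g_{1-\alpha}(t)\big(\|a_r-a\|+\|q-z(\tau)\|\big)+C\big((1-\alpha)\|a-b\|+1/p\big)t^{-\alpha}.$$
By (2.4), $J^\alpha(\|f-h-F\|1_{t>\tau})\le C\epsilon$.

From now on we measure time from $\tau$. Let $\hat w$ solve $\mathcal D^\alpha(\hat w-q)+\lambda A_p\hat w=F$. By (2.2), $\|w-\hat w\|\le C\epsilon$.

*Step 3: comparison of $\hat w$ and $U$.* We have $J^\alpha\|F\|\le C$ and $\|F\|\le C\tau^{-\alpha}=Cp$. Hence $\|\hat w\|,\|U\|\le C$ and $J^\alpha\|F\|^2\le Cp$. Let $\chi\in N(U)$ be the term in the equation for $U$. By (2.3),
$$\int_\Omega|\nabla\hat w|^p\le Cp^2\le Cr^2,\qquad J^\alpha\|\chi\|^2\le Cp.$$
Lemma 2.2(b) with $\varphi=\frac12\|\cdot\|^2$ gives
$$J^\alpha\big[\lambda(A_p\hat w,\hat w)+(\chi,U)\big]\le\|q\|^2+J^\alpha(F,\hat w+U)\le C.$$
Applying it to $\hat w-U$ and using Lemma 2.3, we conclude that
$$\tfrac12\|\hat w-U\|^2\le J^\alpha\big[\lambda(A_p\hat w,U-\hat w)+(\chi,\hat w-U)\big]\le C\delta+Cr^{-6}\sqrt p\le C\delta.\qquad∎$$

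We can now prove the main result. The maps $P$ and $Q_\theta$ act componentwise.

**Theorem 6.2.** *Let $p\ge\max\{4,d+1\}$, $\alpha\in[\alpha_0,1]$, $\theta=p(1-\alpha)$, $u\in U_{ad}$ and $0\le\nu_i^0,b_i\le B$. Then (3.4) has a unique solution, and it is nonnegative. For $0<t\le T$, the solution $\nu$ of (3.1) satisfies*
$$\|\nu(t)-\bar\nu_\alpha[b](t)\|\le C\Big(\omega_p(\nu^0)+\|Pb-Q_\theta\nu^0\|+\frac{\theta\log p}p\|\nu^0-b\|+\frac{\log^+(1/t)}p\Big).\tag{6.1}$$
*In particular, choose $b=Q_\theta\nu^0$ if $\theta\le\sqrt{p/\log p}$, and $b=\nu^0$ otherwise. Then*
$$\|\nu(t)-\bar\nu_\alpha[b](t)\|\le C\Big(\omega_p(\nu^0)+\frac{\log^+(1/t)}p\Big).\tag{6.2}$$
*The constant $C$ is independent of $p$, $\alpha$ and $u$.*

*Proof.* Take $M$ from Lemma 4.3, and let $\bar\nu$ solve (3.4) with $\Psi^M$. Denote the right-hand side of (6.1) by $k(t)$. Lemma 6.1 with $f=\Psi_i^M(\nu)$, followed by (4.2), gives
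$$\|\nu-\bar\nu\|\le k+CJ^\alpha\|\nu-\bar\nu\|.$$
By Hölder's inequality, $J^\alpha\log^+(1/t)$ is bounded uniformly for $\alpha\ge\alpha_0$. Thus (2.5) yields (6.1) for $\bar\nu$.

To remove the truncation, fix $\alpha$ and $b$ and let $p\to\infty$ in this estimate. Use the datum $\nu^0=b$ if $\alpha<1$, and $\nu^0=Pb$ if $\alpha=1$. By Theorem 4.1, the right-hand side tends to zero. Lemma 4.3 then shows that $\bar\nu$ takes values in $[0,M]^3$, so it solves (3.4). Uniqueness follows as in that lemma.

For the two choices of $b$, the middle terms of (6.1) are bounded by $C\theta(\log p)/p$ and by $C/\theta$, respectively. In the stated ranges, both are at most $C\sqrt{\log p/p}\le C\omega_p(\nu^0)$. ∎

**Corollary 6.3.** *Let $\nu^n$ solve (3.1) with a fixed datum $\nu^0$, where $p_n\to\infty$ and $\alpha_n\in[\alpha_0,1]$. Suppose that $\alpha_n\to\alpha$ and $\theta_n=p_n(1-\alpha_n)\to\theta\in[0,\infty]$. Then*
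$$\nu^n\longrightarrow\begin{cases}\bar\nu_\alpha[\nu^0]&\text{if }\alpha<1,\\ \bar\nu_1[Q_\theta\nu^0]&\text{if }\alpha=1,\end{cases}$$
*in $C([t_0,T];H^3)$ for every $t_0>0$, uniformly in $u\in U_{ad}$. The costs $\mathcal J$ converge uniformly on $U_{ad}$, and hence so do their infima.*

*Proof.* By Lemma 4.2 and (2.5), $\bar\nu_\alpha[b]$ is continuous in $(\alpha,b)$, uniformly in $u$. If $\theta<\infty$, then $\alpha=1$, and we use (6.1) with $b=Q_{\theta_n}\nu^0$ and Theorem 4.1(c). If $\theta=\infty$, we use (6.1) with $b=\nu^0$, and recall that $\bar\nu_1[\nu^0]=\bar\nu_1[P\nu^0]$. The costs converge because all solutions are bounded by $M$. ∎

Every sequence $(\alpha_n,\theta_n)$ has a convergent subsequence in $[\alpha_0,1]\times[0,\infty]$, so this answers question (i).

## 7. Explicit results

It remains to show that $\theta$ really affects the limit. We use the habitat $\Omega=(0,21)^2$ and the infected density $10$ of [20], but we place the outbreak on a strip near the boundary. All functions depend only on the first coordinate $x$.

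### 7.1. The collapsed profile

**Theorem 7.1.** *Let $I_0=10\cdot1_{(1,3)}(x)$. There is a continuous, strictly increasing function $\theta\mapsto c_\theta$ from $[0,\infty]$ to $(1,3]$ such that*
$$Q_\theta I_0=\big(X_\theta-c_\theta-|x-c_\theta|\big)_+,\qquad X_\theta=\sqrt{40+2c_\theta^2}.$$
*The support of $Q_\theta I_0$ is the strip $0\le x\le X_\theta$, which grows strictly with $\theta$.*

*Proof.* Let $a=1_{(1,3)}$ and $\theta<\infty$. We construct $W(s)=sV_\theta(\log s)$ for $0<s\le10$, so that $Q_\theta I_0=W(10)$. Problem (3.2) requires $W/s\to a$ as $s\to0$, and
$$\chi:=\theta a+(1-\theta)W/s-W_s\in N(W).$$
Put $F(x)=\int_0^x\chi$. By integration by parts, the inclusion holds provided that
$$F(21)=0,\qquad FW_x=-|F|.\tag{7.1}$$

*Step 1: $s\le2$.* Take $W=\min\{s,(1+s/2-|x-2|)_+\}$. Outside the two ramps, $\chi=0$. On the right ramp $|x-3|<s/2$,
$$\chi=\theta(a-W/s)+(3-x)/s.$$
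This function is odd about $x=3$ and nonnegative for $x<3$. The left ramp is symmetric, so (7.1) holds. At $s=2$ the profile is a triangle that touches the boundary.

*Step 2: motion of the peak.* For $s\ge2$, take $W=(\ell-|x-c|)_+$, where
$$X=\sqrt{4s+2c^2},\qquad\ell=X-c,\qquad Y=X-2c,\qquad G=3-c-\frac{\ell^2}{2s},$$
and $c(s)$ solves
$$c'=-\frac Y{4s}+\theta\frac{XG}{2c\ell},\qquad c(2)=2.\tag{7.2}$$
At $s=2$ we have $X=4$, $\ell=2$ and $Y=G=0$. Differentiation gives
$$X'=\frac\ell{2s}+\frac{\theta G}\ell,\qquad\ell'=\frac{2\ell+Y}{4s}-\frac{\theta GY}{2c\ell},\qquad G'=-\Big(1-\frac\ell s\Big)c'-\frac{\theta G}s.\tag{7.3}$$
We claim that, on $(2,10]$,
$$Y>0,\qquad\ell<s,\qquad c>\underline c:=\frac{20-s}9,\qquad G>0.\tag{7.4}$$

The first three inequalities hold just after $s=2$, because $Y'(2)=\ell'(2)=\frac12$ and $c'(2)=0$. While they hold, (7.2) and (7.3) form a linear equation for $G$ with the positive source $(1-\ell/s)Y/(4s)$. Hence $G>0$ and $1<c<3$, and the solution continues. None of the three can fail for a first time at some $s\in(2,10]$:

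- If $Y=0$, then $\ell=c=\sqrt{2s}$ and $G=2-\sqrt{2s}<0$, which is impossible.
- Since $\ell'\le3\ell/(4s)$, the ratio $\ell/s$ is strictly decreasing.
- If $c=\underline c$, then $(4s/9+2c)^2-X^2=2c^2-4s/81>0$. Thus $Y<4s/9$ and $c'>-1/9$, which is impossible at a first contact.

This proves (7.4). Moreover, $4\le X\le\sqrt{58}<21$. Since $(X+c)'\ge(2\ell-Y)/(4s)>0$, we also have $X+c\ge6$, that is, $\ell\ge2(3-c)$.

*Step 3: sign of $F$.* We have $\int W\,dx=X^2/2-c^2=2s$. Hence $\int\chi\,dx=0$, and $F=0$ for $x\ge X$. On $[c,X]$, with $k=X-x$,
$$F=\frac{k(\ell-k)}{2s}+\theta\Big[\frac{kG}\ell+\frac{k^2}{2s}-(3-x)_+\Big].$$
The bracket vanishes at $x=c$ and is nonnegative for $x\ge3$. On $(c,3)$, its derivative is at least
$$1-\frac G\ell-\frac\ell s=1-\frac{3-c}\ell-\frac\ell{2s}\ge0.$$
So $F\ge0$ on $[c,X]$, and $F(c)=0$.

On $(0,c)$ we have $W=Y+x$. Using $F(c)=0$, we find
$$\frac{F(x)}x=\frac{x-c}{2s}+\theta\big(\psi(x)-\psi(c)\big),\qquad\psi(x)=\Big(1-\frac1x\Big)_+-\frac x{2s}.$$
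The function $\psi$ is negative on $(0,1]$. It increases on $[1,c]$, because $Y>0$ means $c^2<2s$. Finally,
$$\psi(c)\ge\psi(\underline c)=\frac{(s-2)(200-19s)}{162\,s\,\underline c}\ge0.$$
Thus $F\le0$ on $(0,c)$, and (7.1) holds. By uniqueness, $W$ is the required solution.

*Step 4: dependence on $\theta$.* The derivative $\partial_\theta c$ vanishes at $s=2$ and solves a linear equation with the positive source $XG/(2c\ell)$. Hence $c_\theta=c(10)$ is continuous and strictly increasing on $[0,\infty)$. Theorem 4.1(c) extends the result to $\theta=\infty$. ∎

**Remark 7.2.** For $\theta=0$, the equations for $(X,Y)$ are linear in the variable $\log s$. They give $c_0\approx1.42$ and $X_0\approx6.64$. As $\theta\to\infty$, (7.3) forces $G\to0$, which gives $c_\infty\approx1.72$ and $X_\infty\approx6.78$.

### 7.2. Consequences for the epidemic

**Corollary 7.3.** *Let $\Omega=(0,21)^2$, $u=0$, $p_n\to\infty$ and $\alpha_n\in[\alpha_0,1]$.*

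*(a) The solutions of (3.1) converge in $L^2(0,T;H^3)$ for every bounded nonnegative datum if and only if $\alpha_n$ converges and $p_n(1-\alpha_n)$ converges in $[0,\infty]$.*

*(b) Suppose that both sequences converge, with $p_n(1-\alpha_n)\to\theta$. Let $\beta=0$, fix $\theta_c\in[0,\infty)$, and take*
$$S_0=(x-X_{\theta_c})_+,\qquad I_0=10\cdot1_{(1,3)}(x),\qquad R_0=0.$$
*Then the number of new infections $\int_0^T\!\int_\Omega\mu S^nI^n$ tends to zero if $\theta\le\theta_c$, and to a positive limit if $\theta>\theta_c$.*

*Proof.* (a) Sufficiency is Corollary 6.3. Conversely, consider two distinct limit points $(\alpha,\theta)$ of the parameters.

If their orders differ, take a constant datum with $\Psi(\nu^0)\ne0$. The limit solution is spatially constant and satisfies
$$\bar\nu(t)-\nu^0=\Psi(\nu^0)\frac{t^\alpha}{\Gamma(1+\alpha)}+o(t^\alpha).$$
It therefore determines $\alpha$. If the orders agree, one of the two values of $\theta$ is finite, so both orders equal $1$. The two limit solutions with the datum $I_0$ then have different initial values, by Theorem 7.1. They are continuous in time, so they differ.

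(b) By Corollary 6.3, the number of new infections converges to that of the limit system. Since $S_0\in K$, this system starts from $(S_0,q,0)$, where $q=Q_\theta I_0$. If $\theta>\theta_c$, then $\int_\Omega S_0q>0$, and the claim follows from continuity and nonnegativity.

If $\theta\le\theta_c$, the limiting order is $1$ and $S_0q=0$. The functions
$$S=e^{-\xi t}S_0,\qquad I=e^{-(\xi+\kappa)t}q,\qquad R=e^{-\xi t}(1-e^{-\kappa t})q$$
stay in $K$, satisfy $SI=0$, and solve (3.4). Uniqueness completes the proof. ∎

This answers question (ii). In particular, setting $\alpha=1$ and letting $p\to\infty$ can give a different epidemic from letting first $p\to\infty$ and then $\alpha\to1$. The simulations in [20] indicate that lowering $\alpha$ slows the spread. Part (b), with $\theta_c=0$, shows that this is not a general property of the model.

## 8. Conclusion

We have determined all large-$p$ limits of the fractional SIR model on a finite time interval, for bounded nonnegative data and orders bounded away from zero. The initial collapse depends on the two exponents through $p(1-\alpha)$, and the subsequent evolution is a sandpile system. The error estimate is uniform in the order and in the vaccination program. In the strip example, $p(1-\alpha)$ decides whether any transmission takes place in the limit.

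These results concern the continuous model, and we do not claim numerical accuracy at the values $p\le15$ used in [20]. We do not know whether the rate $\sqrt{\log p/p}$ is optimal. It would also be of interest to compute $Q_\theta$ for an outbreak on a square cell in the plane.
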